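# HOW MUCH OF THE SAMPLE IS LOST TO ROW CORRELATION?

Claude

*Autonomous unpublished manuscript*

The rows of an $m\times n$ normal data matrix are correlated in an unknown way, and we want to learn about the covariance of its columns. Efron showed that the sample covariance matrix has the accuracy of only $\tilde m$ independent rows, 17 out of 20,426 in his microarray example. Nearly all of this loss can be due to the choice of statistic. We show that the best attainable effective sample size is governed by Efron's formula with roughly the $n$ largest eigenvalues of the row covariance removed. An explicit statistic, requiring no knowledge of the row covariance, attains the optimum up to an error bounded in finite samples, whatever the ratio $m/n$ or the strength of the correlations.

**1. Introduction.** Suppose that the $m\times n$ matrix $X$ is matrix normal,

$$(1.1)\qquad X\sim\mathcal N_{m,n}(0,\Sigma\otimes\Delta),\qquad \operatorname{cov}(X_{ij},X_{i'j'})=\Sigma_{ii'}\Delta_{jj'},$$

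with $\Sigma$ unknown. How accurately can departures from column independence, $\Delta=I$, be measured? In a microarray study the rows are genes and the columns are arrays, and most standard analyses rely on $\Delta=I$.

Theorem 2 of Efron (2009) answers this for the sample covariance matrix. When the rows have unit variance, $X'X/m$ has the mean and covariance of a scaled Wishart matrix with

$$(1.2)\qquad \tilde m=\frac{m}{1+(m-1)\alpha^2}=\frac{(\sum\lambda_i)^2}{\sum\lambda_i^2}$$

degrees of freedom. Here $\alpha$ is the root mean square row correlation and $\lambda_1\ge\cdots\ge\lambda_r$ are the nonzero eigenvalues of $\Sigma$. Efron's Cardio data have $m=20{,}426$, $n=44$ and $\tilde m=17.2$.

Other functions of $X'X$ can do much better. Define

$$(1.3)\qquad R_k=\frac{(\sum_{i>k}\lambda_i)^2}{\sum_{i>k}\lambda_i^2},\qquad \tilde m_k=k+R_k\qquad(0\le k<r),$$

and $\tilde m_k=r$ for $k\ge r$. Fractional subscripts are rounded down. Cauchy–Schwarz gives $R_k\le 1+R_{k+1}$, so $\tilde m_k$ increases from $\tilde m_0=\tilde m$ to $r$.

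Our statistic keeps the eigenvectors of $X'X$ and, for a chosen integer $b\ge1$, replaces its eigenvalues $\ell_1<\cdots<\ell_n$ by

$$(1.4)\qquad \hat\phi_j=\sum_{i:\,|i-j|>b}\frac{\ell_j+\ell_i}{\ell_j-\ell_i}+\sum_{i:\,|i-j|\le b}\operatorname{sign}(j-i).$$

Write $\operatorname{ess}(\hat\phi)$ for its effective sample size. Write $m^*$ for the largest effective sample size of any function of $X'X$, even one chosen with knowledge of $\Sigma$. For $b=\lceil\sqrt n\rceil$ we prove

$$(1.5)\qquad \operatorname{ess}(\hat\phi)\ge m^*-\frac{C\tilde m_{2n}}{\sqrt n},\qquad \max(\tilde m,\,c\,\tilde m_{n/2})\le m^*\le C\tilde m_{2n}.$$

Throughout, $c$ and $C$ denote positive absolute constants, and the only standing assumption is $r\ge n\ge16$. A simpler statistic has an explicit guarantee. In a five-block model with the Cardio values of $m$, $n$ and $\tilde m$, it raises the effective sample size from 17.2 to more than 6,590.

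The closest earlier results work at sample size $\tilde m$. Muralidharan (2010) studied Efron's detection problem and the estimation of $\alpha$. Chen and Liu (2018) detect correlations of order $(\log n/\tilde m)^{1/2}$. They prove this rate optimal when the eigenvalues of $\Sigma$ are bounded above and below, which makes $\tilde m$ comparable to $m$. Cui, Zhang and Liu (2019) bound the error of the sample covariance matrix itself. Removing a few factors is a familiar remedy for dependence [Leek and Storey (2008)], but (1.5) assumes no factor model. The quantity $R_k$ is one of the effective ranks of Bartlett et al. (2020).

Section 2 defines effective sample size for a general statistic. The main theorem is in Section 3, and Section 4 relates $m^*$ to the spectrum of $\Sigma$. Section 5 shows that the gain carries over to estimating structured matrices $\Delta$ far from the identity. Technical details and limitations are collected in Section 6.

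**2. Effective sample sizes.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms. The letter $B$ always denotes a symmetric $n\times n$ matrix. Under (1.1) we may take

$$(2.1)\qquad X'X=\Delta^{1/2}W\Delta^{1/2},\qquad W=Z'\Lambda Z=\sum_i\lambda_iz_iz_i',$$

where $\Lambda=\operatorname{diag}(\lambda_i)$ and $Z$ is an $r\times n$ standard normal matrix with rows $z_i'$.

Until Section 5, expectations are taken at $\Delta=I$. Any other hypothesized value $\Delta_0$ reduces to this one on replacing $X$ by $X\Delta_0^{-1/2}$. A scalar can be moved between $\Sigma$ and $\Delta$, so the relevant alternatives are $\Delta=e^{\theta B}$ with $\operatorname{tr}B=0$.

The law of $W$ is orthogonally invariant. Thus $W=V\operatorname{diag}(\ell)V'$, where $V=(v_1,\dots,v_n)$ can be taken uniform on $SO(n)$ and independent of $\ell$. By the polar decomposition of $\Lambda^{1/2}Z$, the density of $W$ relative to the congruence-invariant measure $(\det W)^{-(n+1)/2}dW$ is

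$$(2.2)\qquad p(W)\propto(\det W)^{r/2}\int\exp\{-\operatorname{tr}(WU'\Lambda^{-1}U)/2\}\,dU,$$

the integral being over $r\times n$ matrices with orthonormal columns. Put $u_j=\log\ell_j$, $\partial_j=\partial/\partial u_j$, and

$$(2.3)\qquad \psi_j=-2\,\partial_j\log p,\qquad \Psi=V\operatorname{diag}(\psi)V'.$$

Also let $W_\theta=e^{\theta B/2}We^{\theta B/2}$, and let $\mathcal D_Bf$ be the derivative of $f(W_\theta)$ at $\theta=0$. Since $\mathcal D_Bu_j=v_j'Bv_j$, the likelihood score of $X'X$ in direction $B$ is $-\mathcal D_B\log p=\operatorname{tr}(B\Psi)/2$. For smooth $f$ with compact support in the positive definite cone,

$$(2.4)\qquad E\,\mathcal D_Bf=E\{f\operatorname{tr}(B\Psi)\}/2.$$

Let $t(X'X)$ be a real statistic with finite variance, and let $\operatorname{tr}B=0$. The slope of its mean in $\theta$ is $\dot\mu=E\{t\operatorname{tr}(B\Psi)\}/2$. Its *effective sample size* is its Pitman efficacy, measured in units of one independent row:

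$$(2.5)\qquad \frac{2\dot\mu^2}{\|B\|^2\operatorname{var}(t)}.$$

Efron's theorem says that (2.5) equals $\tilde m$ for $t=\operatorname{tr}(BX'X)$.

The traceless symmetric matrices form a space of dimension $N/2$, where $N=(n-1)(n+2)$. Every orthogonally invariant quadratic form on this space is a multiple of $\|B\|^2$. Summing over an orthonormal basis identifies the multiple, giving

$$(2.6)\qquad E\{\operatorname{tr}(BVPV')\operatorname{tr}(BVQV')\}=2\|B\|^2\operatorname{tr}(PQ)/N$$

for fixed traceless symmetric $B,P,Q$. By Cauchy–Schwarz, the maximum of (2.5) over all $t$ is therefore the same in every direction, namely

$$(2.7)\qquad m^*=E\sum_j(\psi_j-\bar\psi)^2/N\qquad\Big(\bar\psi=\sum_j\psi_j/n\Big).$$

Now take scores $\phi=\phi(\ell)$ summing to zero, and set $T=V\operatorname{diag}(\phi)V'$. By (2.6), $\operatorname{tr}(BT)$ has effective sample size

$$(2.8)\qquad \operatorname{ess}(\phi)=\frac{(E\langle\phi,\psi\rangle)^2}{N\,E|\phi|^2}.$$

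More explicitly, with $\beta=E\langle\phi,\psi\rangle/N$, the matrix $I+T/\beta$ has mean $\Delta+o(\theta)$, and its null covariances are

$$(2.9)\qquad \operatorname{cov}(T_{jk}/\beta,T_{lh}/\beta)=\frac{\delta_{jl}\delta_{kh}+\delta_{jh}\delta_{kl}-2\delta_{jk}\delta_{lh}/n}{\operatorname{ess}(\phi)}.$$

This is Efron's Wishart covariance with the trace component removed and $\tilde m$ replaced by $\operatorname{ess}(\phi)$.

The optimal scores $\psi$ depend on $\Sigma$. They can be eliminated from (2.8) by an integration by parts going back to Stein (1986). Define

$$(2.10)\qquad \gamma_{ij}=\frac{\ell_i+\ell_j}{|\ell_i-\ell_j|}=\coth\frac{|u_i-u_j|}2,\qquad \xi_j=\sum_{i\ne j}\operatorname{sign}(j-i)\gamma_{ij}.$$

LEMMA 1. *If $\phi$ is constant, or equals $\psi$ or $\hat\phi$, then*

$$(2.11)\qquad E\langle\phi,\psi\rangle=E\Big\{\langle\phi,\xi\rangle+2\sum_j\partial_j\phi_j\Big\}.$$

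PROOF. On $u_1<\cdots<u_n$, the density of $u$ is $p_0\propto p\prod_{i<j}\sinh\{(u_j-u_i)/2\}$. Hence $2\partial_j\log p_0=\xi_j-\psi_j$. Integrate $\partial_j(\phi_jp_0)$ and sum over $j$. Remark 6.1 checks integrability and the vanishing of the boundary terms. $\square$

**3. An efficient statistic.** Lemma 1 suggests estimating $\psi$ by $\xi$, but adjacent eigenvalues give $\xi$ infinite variance. In the related shrinkage problem, Stein (1986) used isotonic regression and Ledoit and Wolf (2022) smoothed the kernel. The scores (1.4) instead truncate by rank. They replace $\gamma_{ij}$ in (2.10) by $\hat\gamma_{ij}$, equal to $1$ if $|i-j|\le b$ and to $\gamma_{ij}$ otherwise.

THEOREM 1. *For every $\Sigma$ and every integer $b\ge1$,*

$$(3.1)\qquad \frac{b}{b+1}\,m^*-C\,\frac bn\,\tilde m_{2n}\ \le\ \operatorname{ess}(\hat\phi)\ \le\ m^*.$$

*Moreover, with $\hat m=|\hat\phi|^2/N$,*

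$$(3.2)\qquad \frac{E|\hat\phi-\psi|^2}{N}+|E\hat m-m^*|\le C\Big(\frac{m^*}{b}+\frac bn\,\tilde m_{2n}\Big).$$

Thus a single data matrix supplies estimates of both the optimal scores and the optimal effective sample size. The Corollary in Section 4 gives conditions under which the errors are $o(m^*)$.

The proof rests on two lemmas. The first is deterministic, and is the reason for truncating by rank.

LEMMA 2. *For any $0<\ell_1<\cdots<\ell_n$,*

$$(3.3)\qquad \langle\hat\phi,\xi\rangle\ge|\hat\phi|^2\qquad\text{and}\qquad \langle\hat\phi,\xi\rangle\ge2(b+1)\sum_{j-i>b}(\gamma_{ij}^2-1).$$

PROOF. Let $a_{i,j}=\gamma_{ij}-1$ for $1\le i<j\le n$, and $a_{i,j}=0$ for all other integer pairs. Put $s_j=2j-n-1$ and $\xi^d_j=a_{j-d,j}-a_{j,j+d}$. Then

$$\hat\phi=s+\sum_{d>b}\xi^d,\qquad \xi-\hat\phi=\sum_{1\le d\le b}\xi^d,\qquad \langle s,\xi^d\rangle=2d\sum_ja_{j,j+d}\ge0.$$

Expanding and shifting the index of summation gives, for $d,e\ge1$,

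$$(3.4)\qquad \langle\xi^d,\xi^e\rangle=\sum_{j\in\mathbb Z}(a_{j+e,j+d+e}-a_{j,j+d})(a_{j+d,j+d+e}-a_{j,j+e}).$$

If $j<1$, both factors are nonnegative. If $j+d+e>n$, both are nonpositive. Otherwise, since $\coth$ is decreasing, both have the sign of $u_{j+d}+u_{j+e}-u_j-u_{j+d+e}$. So every sum (3.4) is nonnegative, and $\langle\hat\phi,\xi-\hat\phi\rangle\ge0$.

For the second inequality, expand

$$\langle\hat\phi,\xi\rangle=\sum_{i<j}\hat\gamma_{ij}(\xi_j-\xi_i)=2\sum_{i<j}\hat\gamma_{ij}\gamma_{ij}+\sum_{i<j<k}\tau_{ijk},$$

$$\tau_{ijk}=\hat\gamma_{ij}(\gamma_{ik}-\gamma_{jk})+\hat\gamma_{jk}(\gamma_{ik}-\gamma_{ij})+\hat\gamma_{ik}(\gamma_{ij}+\gamma_{jk}).$$

If $k-i\le b$, then $\tau_{ijk}=2\gamma_{ik}>0$. Suppose $k-i>b$. The addition formula $\gamma_{ik}(\gamma_{ij}+\gamma_{jk})=1+\gamma_{ij}\gamma_{jk}$ shows that $\tau_{ijk}$ would equal 2 without the hats. Setting $\hat\gamma_{ij}=1$ increases it by

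$$(\gamma_{ij}-1)(\gamma_{jk}-\gamma_{ik})=(\gamma_{jk}+1)(\gamma_{ik}-1)\ge\gamma_{ik}^2-1,$$

and the same lower bound holds for setting $\hat\gamma_{jk}=1$. For fixed $(i,k)$, each of these changes occurs for exactly $b$ values of $j$. The sum over pairs contributes a further $2\gamma_{ik}^2$. $\square$

The second lemma is a one-sided bound on the curvature of $\log p$. It is proved in Section 4.

LEMMA 3. *There is a function $\kappa(W)\ge0$ with $E\kappa\le C\tilde m_{2n}$ such that, almost surely,*

$$(3.5)\qquad \mathcal D_B\operatorname{tr}(B\Psi)\le\kappa\|B\|^2\qquad\text{for all symmetric }B.$$

PROOF OF THEOREM 1. Set

$$x=E\langle\hat\phi,\psi\rangle/N,\qquad y=E|\hat\phi|^2/N,\qquad z=E|\psi|^2/N.$$

By (2.7) and (2.8), $\operatorname{ess}(\hat\phi)=x^2/y\le m^*\le z$. Differentiating (1.4) gives

$$2\sum_j\partial_j\hat\phi_j=-2\sum_{j-i>b}(\gamma_{ij}^2-1),$$

so Lemmas 1 and 2 yield

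$$(3.6)\qquad x\ge\frac b{b+1}\,\frac{E\langle\hat\phi,\xi\rangle}N\ge\frac b{b+1}\,y.$$

Taking $B=v_jv_j'$ in (3.5) gives $\partial_j\psi_j\le\kappa$. Next take $B=v_iv_j'+v_jv_i'$ with $i<j$. The eigenvalues of $W_\theta$ are then stationary at $\theta=0$, while $v_j$ and $v_i$ have derivatives $\gamma_{ij}v_i/2$ and $-\gamma_{ij}v_j/2$. So (3.5) reads $\gamma_{ij}(\psi_j-\psi_i)\le2\kappa$, which implies $(\gamma_{ij}-1)(\psi_j-\psi_i)\le2\kappa$. Lemma 1 with $\phi=\psi$ now gives

$$(3.7)\qquad N(z-x)=E\Big\{\sum_{0<j-i\le b}(\gamma_{ij}-1)(\psi_j-\psi_i)+2\sum_j\partial_j\psi_j\Big\}\le2n(b+1)E\kappa.$$

Hence $z-x\le\varepsilon:=Cb\,\tilde m_{2n}/n$. Combined with (3.6),

$$\frac{x^2}y\ge\frac b{b+1}\,x\ge\frac b{b+1}\,m^*-\varepsilon,$$

which is (3.1).

The same inequalities give $x\le(1+1/b)m^*$ and $y\le(1+1/b)x$. It follows that

$$z-2x+y\le\varepsilon+2m^*/b,\qquad m^*-2\varepsilon\le2x-m^*\le x^2/m^*\le y\le(1+3/b)m^*,$$

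proving (3.2). $\square$

**4. The row spectrum.** How large is $m^*$? A lower bound comes from the constant scores $h_1<\cdots<h_n$, the zeros of the $n$th Hermite polynomial for the weight $e^{-x^2/2}$. The resulting statistic

$$(4.1)\qquad H=V\operatorname{diag}(h)V'$$

has the same null distribution for every $\Sigma$. It plays the part that normal scores play in Chernoff and Savage (1958).

THEOREM 2. *For $0\le k\le n-2$, with $q=n-k$,*

$$(4.2)\qquad \sqrt{m^*}\ge\sqrt{\operatorname{ess}(h)}\ge\frac{q^2(q-1)^2}{n^4}\sqrt{R_k}-\sqrt k-\frac n{\sqrt{R_k}}.$$

*For $k\ge2n$,*

$$(4.3)\qquad m^*\le\big(1+C\sqrt{n/k}\big)\,\tilde m_k.$$

*Also $m^*\ge(n-1)/3$, and $c\,\tilde m_{n/2}\le m^*\le C\tilde m_{2n}$.*

As an example, take $m=20{,}426$ and $n=44$, with the rows in five independent equicorrelated blocks as in Remark 6.8 of Efron (2009). Choose the common within-block correlation to make $\tilde m=17.2$. All but five eigenvalues are equal, so $R_5=20{,}421$, and (4.2) gives $\operatorname{ess}(h)>6{,}590$. The standard errors in (2.9) shrink by a factor of more than 19.

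No spectral gap is needed for a gain. If $\lambda_i\propto i^{-a}$ with fixed $a\in(1/2,1)$ and $r\ge4n$, then $m^*$ has order $n^{2a-1}\tilde m$.

PROOF OF THE LOWER BOUNDS. Scale $\Sigma$ so that $\sum_{i>k}\lambda_i=1$. Let $W^0=\sum_{i>k}\lambda_iz_iz_i'$ have ordered eigenvalues $\ell^0_j$. Then

$$E\|W^0-I\|^2=n(n+1)/R_k=:\epsilon^2.$$

Interlacing gives $\ell_j^0\le\ell_j\le\ell^0_{j+k}$ for $j\le q$. Compare $\ell_j$ with $\ell_j^0$ when $\ell_j\le1$, and with $\ell^0_{j+k}$ otherwise. No index is used twice. Using also $E\operatorname{tr}(W^0-I)=0$, we obtain

$$(4.4)\qquad E\sum_{j\le q}(\ell_j-1)^2\le\epsilon^2,\qquad E\sum_{j\le q}(\ell_j-1)\ge-E\sum_{j>q}(\ell^0_j-1)\ge-\sqrt k\,\epsilon.$$

For $j\le q$ put $g_j=\sum_{i\le q,\,i\ne j}(h_j-h_i)^{-1}$. These sum to zero. In $|g|^2$ the cross terms cancel in triples, leaving $\sum_{i\ne j;\ i,j\le q}(h_j-h_i)^{-2}$, which increases with $q$. At $q=n$, Hermite's differential equation gives $g=h/2$, and hence $|h|^2=2\langle h,g\rangle=n(n-1)$. [These classical identities also underlie the finite free Fisher information of Garza-Vargas, Srivastava and Stier (2026).] So $|g|\le|h|/2$ for every $q$, and

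$$(4.5)\qquad E\sum_{i<j\le q}\frac{\ell_j-\ell_i}{h_j-h_i}=E\sum_{j\le q}(\ell_j-1)g_j\le|h|\epsilon/2.$$

Let $Y=(\ell_i+\ell_j)/2$ for a uniformly chosen pair $i<j\le q$. By Lemma 1, Cauchy–Schwarz and (4.5),

$$E\langle h,\psi\rangle\ge E\sum_{i<j\le q}(\ell_i+\ell_j)\frac{h_j-h_i}{\ell_j-\ell_i}\ge\frac{q^2(q-1)^2}{|h|\epsilon}\big(E\sqrt Y\big)^2.$$

For $y\ge0$ we have $2\sqrt y\ge2+(y-1)-(y-1)^2$. With (4.4), this gives

$$\big(E\sqrt Y\big)^2\ge2E\sqrt Y-1\ge1-(\sqrt k\,\epsilon+\epsilon^2)/q.$$

Write $w=q^2(q-1)^2/n^4$. Since $N\le n(n+1)$, formula (2.8) gives $\sqrt{\operatorname{ess}(h)}\ge w\sqrt{R_k}\,(E\sqrt Y)^2$. Now (4.2) follows from $w(n+1)\le q$.

The proof of Lemma 2 showed that $\langle s,\xi\rangle\ge|s|^2=n(n^2-1)/3$. Hence $m^*\ge\operatorname{ess}(s)\ge(n-1)/3$. This gives $m^*\ge c\,\tilde m_{n/2}$ when $R_{n/2}$ is at most a large constant times $n$. Otherwise (4.2) gives it. $\square$

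PROOF OF THE UPPER BOUNDS AND OF LEMMA 3. The idea is to produce the motion $W\mapsto W_\theta$ by a small motion of $Z$.

*Step 1: a general comparison.* Let $F(Z)$ be a smooth vector field on the full-rank matrices, satisfying

$$(4.6)\qquad Z'\Lambda F=WB/2.$$

A dot will denote differentiation along $F$, so that $\dot f=\mathcal D_Bf$ for functions of $W$. Put $\sigma=\operatorname{tr}(Z'F)-\operatorname{div}F$. Gaussian integration by parts gives $E\dot g=E(g\sigma)$ for smooth $g$ compactly supported in the full-rank matrices. Taking $g=f(W)$ and comparing with (2.4),

$$(4.7)\qquad E(\sigma\mid W)=\operatorname{tr}(B\Psi)/2=:\bar\sigma.$$

Next take $g=f\sigma$, and apply (2.4) to $f\bar\sigma$. This gives

$$E\{f(\sigma^2-\dot\sigma)\}=E(\sigma\mathcal D_Bf)=E(\bar\sigma\mathcal D_Bf)=E\{f(\bar\sigma^2-\mathcal D_B\bar\sigma)\}.$$

Consequently

$$(4.8)\qquad \mathcal D_B\bar\sigma=E(\dot\sigma\mid W)-\operatorname{var}(\sigma\mid W)\le E(\dot\sigma\mid W),$$

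a version of the missing information identity of Louis (1982).

Fix $k\ge2n$. If $k\ge r$, use $F=ZB/2$. Then $2\sigma=\operatorname{tr}\{B(Z'Z-rI)\}$, so (4.7) gives $m^*\le r=\tilde m_k$. Also $2\dot\sigma\le\|Z\|_{\rm op}^2\|B\|^2$ and $E\|Z\|_{\rm op}^2\le Cr$. In Steps 2 to 4 we suppose $k<r$.

*Step 2: the vector field.* Scale $\Sigma$ so that $A=\operatorname{diag}\{\min(1,\lambda_i)\}$ has $\operatorname{tr}A^2=k$. Put $\rho=\operatorname{tr}A/k\ge1$. Some number $j\le k$ of the $\lambda_i$ are at least 1, and Cauchy–Schwarz gives

$$(4.9)\qquad k\rho^2=\frac{(j+\sum_{i>j}\lambda_i)^2}{j+\sum_{i>j}\lambda_i^2}\le j+R_j\le\tilde m_k.$$

For diagonal $\Gamma$, write $[\Gamma]=Z'\Gamma Z$ and $[\Gamma]_0=[\Gamma]-(\operatorname{tr}\Gamma)I$. Define

$$J=A-A^2,\qquad K=A^2\Lambda^{-1},\qquad G=[A^2],\qquad M=G^{-1}[J],$$

$$(4.10)\qquad F=(AZ+KZM)B/2.$$

We have $0\preceq J,K\preceq A\preceq I$. The identities $\Lambda K=A^2$ and $\Lambda A+J=\Lambda$ verify (4.6).

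To find the divergence, use

$$dM=G^{-1}\{dZ'JZ+Z'J\,dZ-(dZ'A^2Z+Z'A^2dZ)M\}.$$

The linear maps $dZ\mapsto P\,dZ\,Q$ and $dZ\mapsto P\,dZ'Q$ have traces $\operatorname{tr}P\operatorname{tr}Q$ and $\operatorname{tr}(P'Q)$. It follows that $2\sigma=\operatorname{tr}(SB)$, where

$$(4.11)\qquad S=[A]_0+[K]_0M-\Theta(Y_1)+\Theta(Y_2)M,$$

$$Y_1=G^{-1}[KJ],\qquad Y_2=G^{-1}[KA^2],\qquad \Theta(Y)=Y+(\operatorname{tr}Y)I.$$

The map $\Theta$ increases operator and Frobenius norms by at most a factor $n+1$.

*Step 3: the size of $S$.* Let

$$(4.12)\qquad \zeta=1+k\|G^{-1}\|_{\rm op}+(nk)^{-1/2}\max_{\Gamma\in\{A^2,J,K\}}\|[\Gamma]_0\|_{\rm op}.$$

Remark 6.2 shows that $E\zeta^8\le C$. If $0\preceq\Gamma\preceq A^2$, then $\|[\Gamma]\|_{\rm op}\le\|G\|_{\rm op}\le k\zeta$. Moreover $M-(\rho-1)I=G^{-1}\{[J]_0-(\rho-1)[A^2]_0\}$. Therefore

$$(4.13)\qquad \|M-(\rho-1)I\|_{\rm op}\le\rho\zeta^2\sqrt{n/k},\qquad \|M\|_{\rm op}\le2\rho\zeta^2,\qquad \|Y_i\|_{\rm op}\le\zeta^2.$$

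So $S$ differs from $[A+(\rho-1)K]_0$ by at most $Cn\rho\zeta^4$ in operator norm. The traceless part of the latter matrix has mean squared Frobenius norm $N\operatorname{tr}\{(A+(\rho-1)K)^2\}\le Nk\rho^2$.

By (4.7), $\Psi$ is the conditional expectation of $(S+S')/2$. Hence

$$\sqrt{Nm^*}\le\rho\sqrt{Nk}+Cn^{3/2}\rho.$$

Together with (4.9), this proves (4.3). The case $k=2n$ gives $m^*\le C\tilde m_{2n}$.

*Step 4: the derivative of $S$.* Let $\|B\|=1$. For $0\preceq\Gamma\preceq A$, the derivative of $[\Gamma]$ along $F$ is the symmetric part of $([\Gamma A]+[\Gamma K]M)B$. Its Frobenius norm is at most $3k\rho\zeta^3$. Differentiating $GM=[J]$, $GY_1=[KJ]$ and $GY_2=[KA^2]$, and using (4.13), gives

$$\|\dot M\|\le C\rho^2\zeta^6,\qquad \|\dot Y_i\|\le C\rho\zeta^5.$$

The product rule in (4.11) then yields

$$\|\dot S\|\le C\big(k\rho\zeta^3+k\rho^2\zeta^5+\sqrt{nk}\,\rho^2\zeta^7+n\rho^2\zeta^8\big)\le C\tilde m_k\zeta^8.$$

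Thus $2\dot\sigma\le C\tilde m_k\zeta^8\|B\|^2$ for every $B$.

Finally take $k=2n$. By (4.8), inequality (3.5) holds almost surely for each fixed $B$. Here $\kappa=C\tilde m_{2n}E(\zeta^8\mid W)$ if $2n<r$, and $\kappa=E(\|Z\|^2_{\rm op}\mid W)$ otherwise. Both sides of (3.5) are continuous in $B$, so a countable dense set gives it for all $B$ at once. $\square$

COROLLARY. *Let $n\to\infty$, with $m$ and $\Sigma$ depending on $n$. Then $\operatorname{ess}(\hat\phi)/m^*\to1$ in each of the following cases.*

(i) *$b=\lceil\sqrt n\rceil$, $r\ge3n$ and $\lambda_{n/2}/\lambda_{3n}=o(n^{1/4})$, with no upper limit on $m$.*

(ii) *$m=o(n^2)$ and $b=\lceil n/\sqrt m\rceil$, with $\Sigma$ arbitrary.*

(iii) *$b=\lceil\sqrt n\rceil$, $m/n\to\infty$ and $\Sigma=\Sigma_0+\Sigma_1$, where $\Sigma_0$ is positive definite with bounded condition number and $\Sigma_1\succeq0$ has rank $o(n)$. In this case $m^*$, $\operatorname{ess}(\hat\phi)$ and $\operatorname{ess}(h)$ are all asymptotic to $(\operatorname{tr}\Sigma_0)^2/\operatorname{tr}(\Sigma_0^2)$.*

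In case (iii) the factors $\Sigma_1$ cost nothing asymptotically, although they can hold $\tilde m$ near 1.

PROOF. In case (i), $\sum_{i>2n}\lambda_i^2\ge n\lambda_{3n}^2$. Hence $\tilde m_{2n}\le C(\lambda_{n/2}/\lambda_{3n})^2\tilde m_{n/2}$, and Theorems 1 and 2 apply. In case (ii), use $\tilde m_{2n}\le m$ and $m^*\ge(n-1)/3$ in (3.1).

In case (iii), interlacing verifies the condition of (i). It also shows that $R_k\sim(\operatorname{tr}\Sigma_0)^2/\operatorname{tr}(\Sigma_0^2)$, which has order $m$, whenever $\operatorname{rank}\Sigma_1\le k=o(m)$. Use $k=\operatorname{rank}\Sigma_1$ in (4.2) and $k=\lceil\sqrt{mn}\rceil$ in (4.3). $\square$

**5. Estimation away from the null.** Definition (2.5) is local. For a global result, suppose that

$$(5.1)\qquad \Delta=e^{B_0},\qquad B_0\in\mathcal B,$$

where $\mathcal B$ is a known $d$-dimensional space of commuting traceless symmetric matrices. Up to scale, this covers equicorrelated batches of arrays and Efron's "single degree of freedom" alternatives. In the spirit of Jaeckel's (1972) rank estimates, let $\hat B$ minimize

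$$(5.2)\qquad \Phi(e^{-B/2}X'Xe^{-B/2})\quad\text{over }B\in\mathcal B,\qquad \Phi(W)=\sum_jh_j\log\ell_j(W).$$

THEOREM 3. *Let $x\ge1$ and $d+x\le cn$. For every $\Sigma$ and $B_0$, with probability at least $1-4e^{-x}$, a minimizer exists and every minimizer satisfies*

$$(5.3)\qquad \|\hat B-B_0\|^2\le C(d+x)/\tilde m_{n/2}.$$

*Conversely, fix the eigenvalues of $\Sigma$, and take suprema over its eigenvectors and over $B_0$. Every estimator $\check B(X)$ satisfies*

$$(5.4)\qquad \sup E\|\check B-B_0\|^2\ge\frac{2d}{m^*},\qquad \sup\Pr\Big\{\|\check B-B_0\|^2\ge\frac d{2m^*}\Big\}\ge\frac1{160}.$$

By comparison, Efron's theorem gives mean squared error $2d/\tilde m$ for the projection of $X'X/m$ on $\mathcal B$ at $\Delta=I$. The bounds (5.3) and (5.4) have the same order whenever $\tilde m_{n/2}$ and $\tilde m_{2n}$ do.

PROOF OF THEOREM 3. By commutativity, it suffices to study $\Phi(W_\theta)$ for $\theta\ge0$ and $B\in\mathcal B$ with $\|B\|=1$. For $1\le a<n$, the extremal characterization of eigenvalue products gives

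$$(5.5)\qquad f_a(\theta):=-\sum_{j\le a}\log\ell_j(W_\theta)=\max_U\{\log\det(U'e^{-\theta B}U)-\log\det(U'WU)\},$$

the maximum being over full-rank $n\times a$ matrices. By the Cauchy–Binet formula, each function in braces is convex in $\theta$. Its derivative is $-\operatorname{tr}(P_\theta B)$, where $P_\theta$ projects on the span of $e^{-\theta B/2}U$. So $f_a$ is convex, and

$$e_a:=f_a(\theta)-f_a(0)+\theta\sum_{j\le a}v_j'Bv_j\ge0.$$

Since $\det W_\theta$ is constant, summation by parts shows that $\Phi(W_\theta)$ is convex, with

$$(5.6)\qquad \Phi(W_\theta)-\Phi(W)=\theta\operatorname{tr}(BH)+\sum_a(h_{a+1}-h_a)e_a.$$

Put $\nu=\lfloor n/8\rfloor$, $V_1=(v_1,\dots,v_\nu)$ and $V_2=(v_{2\nu+1},\dots,v_{3\nu})$. Let $\eta=\|V_2'BV_1\|$ and $\omega=\ell_{3\nu}/\ell_1-1$. For $\nu\le a\le2\nu$ we claim

$$(5.7)\qquad e_a\ge\frac{\theta^2\eta^2}{8}\ \text{ if }\theta\le\frac\eta2,\qquad\text{and}\qquad e_a\ge\frac{\theta^2\eta^2}{3\theta+\omega}\ \text{ for all }\theta\ge0.$$

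For the first bound, take $U=(v_1,\dots,v_a)$ in (5.5). The derivative of $P_\theta$ is $-(P_\theta^\perp BP_\theta+P_\theta BP_\theta^\perp)/2$, which has operator norm at most $1/2$. The function in braces therefore has second derivative $\|P_\theta^\perp BP_\theta\|^2\ge(\eta-\theta)^2$ for $\theta\le\eta$. Integrate twice.

For the second bound, replace the first $\nu$ columns of this $U$ by $V_1+V_2L$, where $L=-tV_2'BV_1$ and $t=\theta/(3\theta+\omega)$. Then $\|L\|=t\eta\le1$. Using $0\preceq I-(I+L'L)^{-1}\preceq L'L$, we get

$$\operatorname{tr}(P_0B)\le\sum_{j\le a}v_j'Bv_j-2t\eta^2+3t^2\eta^2.$$

Also

$$\log\frac{\det(U'WU)}{\det(U'U)}-\sum_{j\le a}\log\ell_j\le\log\frac{\det\{I+(1+\omega)L'L\}}{\det(I+L'L)}\le\omega t^2\eta^2.$$

Bounding the function in braces by its tangent at 0 gives $e_a\ge\eta^2\{2\theta t-(3\theta+\omega)t^2\}$, which proves (5.7).

Next we control $\operatorname{tr}(BH)$, $\eta$ and $\omega$. The Hermite zeros satisfy $|h_j|\le C\sqrt n$ and $h_{a+1}-h_a\ge c/\sqrt n$ [Szegő (1975), Chapter 6]. A 1-Lipschitz function of $V$ exceeds its mean by $y$ with probability at most $e^{-(n-2)y^2/24}$ [Meckes (2019), Theorem 5.17].

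The norm of the projection of $H$ on $\mathcal B$ is $C\sqrt n$-Lipschitz in $V$, and has mean square at most $2d$ by (2.6). So, except with probability $e^{-x}$, we have $|\operatorname{tr}(BH)|\le C\sqrt{d+x}$ for all unit $B\in\mathcal B$.

The variable $\eta\le1$ is 2-Lipschitz in $V$ and 1-Lipschitz in $B$. By (2.6), $E\eta\ge E\eta^2=\nu^2/N\ge c$. A net of $C^d$ points then shows that $\eta$ exceeds a positive absolute constant for all unit $B\in\mathcal B$, except with probability $C^de^{-cn}$. This is at most $e^{-x}$ when $(d+x)/n$ is small enough.

For $\omega$, put $k=\lfloor n/2\rfloor$ and scale so that $\sum_{i>k}\lambda_i=1$. Then $\lambda_{k+\nu+1}\le(\nu R_k)^{-1/2}$ and $\sum_{k<i\le k+\nu}\lambda_i\le(\nu/R_k)^{1/2}$. By (6.1), except with probability $2e^{-n}$,

$$\Big\|\sum_{i>k+\nu}\lambda_iz_iz_i'-I\Big\|_{\rm op}\le C\sqrt{n/R_k}.$$

Since $k+4\nu\le n$, interlacing gives $\omega\le C\sqrt{n/R_k}$, provided $R_k/n$ exceeds a large constant.

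Use the second bound of (5.7) in that case, and the first otherwise. In both cases (5.6) gives

$$\Phi(W_\theta)-\Phi(W)\ge-C\theta\sqrt{d+x}+c\,\theta^2\sqrt{\tilde m_k}\qquad\big(0\le\theta\le c\sqrt{n/\tilde m_k}\big).$$

The right side is positive at a large constant multiple of $\{(d+x)/\tilde m_k\}^{1/2}$, which lies in the stated range when $(d+x)/n$ is small enough. By convexity the left side stays positive for all larger $\theta$, in every direction. This proves existence and (5.3).

For (5.4), rotate $\Sigma$ by a uniform random orthogonal matrix. In the resulting mixture $X'X$ is sufficient. Its Fisher information, in orthonormal coordinates $\theta_i$ on $\mathcal B$, is $(m^*/2)I_d$ at every point. Give the coordinates independent prior densities $\tau^{-1}\cos^2\{\pi\theta_i/(2\tau)\}$ on $[-\tau,\tau]$. The van Trees inequality [Gill and Levit (1995)] bounds the Bayes risk below by

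$$d\big/\big(m^*/2+\pi^2/\tau^2\big).$$

Letting $\tau\to\infty$ proves the first assertion. For the second, take $\tau^2=2\pi^2/m^*$ and project $\check B$ on the cube supporting the prior, which cannot increase its loss. The new loss has mean at least $d/m^*$ and never exceeds $80d/m^*$. It is therefore at least $d/(2m^*)$ with probability at least $1/160$. $\square$

**6. Remarks.** The first two remarks complete the proofs above. The others concern the use and scope of the results.

REMARK 6.1 (Integrability in Lemma 1). By (2.2), $p_0$ is bounded by a multiple of

$$\prod_j\ell_j^{(r-n+1)/2}e^{-\ell_j/(2\lambda_1)}\prod_{i<j}(\ell_j-\ell_i),$$

while $\psi_j$ and $\partial_j\psi_j$ are bounded by polynomials in $\ell$. The last product cancels the denominator of any $\gamma_{ij}$, and of any product of two $\gamma$'s belonging to different pairs.

Squares $\gamma_{ij}^2$ occur only for $j-i\ge2$. Then $(\ell_j-\ell_i)^2\ge(\ell_j-\ell_{i+1})(\ell_{i+1}-\ell_i)$, so they are canceled as well. Thus $|\hat\phi|^2$ and all terms of (2.11) are integrable. With the other coordinates fixed and distinct, $\phi_jp_0$ tends to 0 at both ends of the range of $u_j$. The same domination, with a larger constant in place of $\lambda_1$, justifies differentiating the means of our statistics under the integral sign.

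REMARK 6.2 (Moments of $\zeta$). For diagonal $\Gamma\succeq0$, Bernstein's inequality on a $1/4$-net of the unit sphere gives the standard bound

$$(6.1)\qquad \Pr\big\{\|[\Gamma]_0\|_{\rm op}>C\big(\|\Gamma\|\sqrt{n+x}+\|\Gamma\|_{\rm op}(n+x)\big)\big\}\le2e^{-x}.$$

This controls the last term of (4.12), where $\|\Gamma\|^2\le k$ and $\|\Gamma\|_{\rm op}\le1$.

The function $a\mapsto E\,\ell_1(\sum a_iz_iz_i')^{-8}$ is convex on $\{a\in[0,1]^r:\sum a_i=k\}$. It is therefore largest at a vertex, where the matrix is Wishart$(k,I_n)$. For that matrix, Proposition A.3 of Halko, Martinsson and Tropp (2011) gives

$$\Pr\Big\{\ell_1^{-1/2}>\frac{te\sqrt k}{k-n+1}\Big\}\le t^{-(k-n+1)}.$$

Since $k-n+1\ge\max(17,k/2)$, we get $E(k\|G^{-1}\|_{\rm op})^8\le C$.

REMARK 6.3 (Exact tests). Under $\Delta=I$, the matrix $V$ is uniform given $\ell$. Any test based on $T$ or $H$ can therefore be calibrated exactly by random rotations, as in Langsrud (2005) and Perry and Owen (2010), without estimating $\alpha$. Exactness needs only that $XO$ have the law of $X$ for orthogonal $O$. It survives dividing each row by its length, and unknown row means can be removed by passing to $n-1$ orthonormal contrasts. The efficiency results are proved for model (1.1), not for doubly standardized data.

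REMARK 6.4 (When $\tilde m$ is optimal). We have $m^*=\tilde m$ if and only if the nonzero $\lambda_i$ are all equal. Sufficiency follows from $\tilde m\le m^*\le r$, the last inequality coming from (4.7) with $F=ZB/2$.

Conversely, if $m^*=\tilde m$, equality in Cauchy–Schwarz forces $E\{(Z'Z)_{12}\mid W\}=aW_{12}$ for a constant $a$. Multiply by $W_{12}$, and separately by $W_{12}(W_{11}-EW_{11})$, and take expectations. This gives $\sum\lambda_i=a\sum\lambda_i^2$ and $\sum\lambda_i^2=a\sum\lambda_i^3$. Hence $\sum\lambda_i(1-a\lambda_i)^2=0$.

REMARK 6.5 (Limitations). The optimum $m^*$ refers to functions of $X'X$, or, as in (5.4), to arbitrary procedures when the eigenvectors of $\Sigma$ are unknown. Outside knowledge of those eigenvectors can give more. No global improvement is claimed for a completely unstructured $\Delta$. Finally, when $m$ is of order $n^2$ or larger, a very steep fall in the spectrum near index $n$ can make $\tilde m_{2n}$ so much larger than $m^*$ that (3.1) is uninformative. The bounds of Theorem 2 remain valid there, but efficiency in that case is left open.
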